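# Fake Features Make Minimum-Norm ReLU Networks Universally Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fake features are model inputs that are independent of the data. In linear regression they are known to act as a ridge penalty. We study their effect on two-layer ReLU networks with both layers trained. Append $n^{1/\varkappa}$ standard Gaussian fake features to $n$ samples, for any non-integer $\varkappa>1$. We prove that every minimum-norm interpolating network then converges in probability to the regression function, for every data distribution whose labels have four moments. Likewise, every maximum-margin network attains the Bayes error asymptotically, for every classification problem. Both results persist under any weight decay of order $o(n)$, and we locate the weight decay at which overfitting stops. The main tool is a generalization bound for ReLU networks with a sharp constant, given by the ground-state energy of a spherical spin glass.

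## I. Introduction

A model can fit noisy labels exactly and still predict well [2]. In linear regression, one cause is the presence of *fake features*, which supply an implicit ridge penalty [3], [4]. Hellkvist, Özçelikkale and Ahlén [1] study the resulting trade-off with explicit regularization for isotropic Gaussian data. They list non-linear models, more general feature structures and other regularizers as open directions.

The basic non-linear case is the two-layer ReLU network with the smallest weights that fits the data. This estimator learns its features and is not a kernel method [5]. Its consistency is posed as a problem in [6]. With one input it is inconsistent [7], [8].

Benign overfitting has been proved for margin-maximizing networks under specific data models, when the input dimension is at least of the order of the sample size [8]–[10]. In fixed dimension, it can be obtained by modifying the activation or the initialization [11], [12]. Sharp tools for general norms exist for linear predictors [13]–[15] and for quadratic activations [16]. They do not cover trained ReLU networks.

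**Contributions:** Theorem 1 shows that fake features remove the need for explicit regularization in ReLU networks, whatever the data distribution. The number of fake features can be an arbitrarily small power of $n$, and their variance needs no tuning. Theorem 2 is the underlying uniform generalization bound. To our knowledge, Theorem 1 is the first universal consistency result for minimum-norm or maximum-margin ReLU networks with far more samples than inputs.

## II. Problem Statement

### A. Data generation

The pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, are i.i.d. from a fixed distribution with $\mathbb Ey^4<\infty$. The law $P$ of the **underlying features** $x$ is arbitrary. Put
$$f^*(x)=\mathbb E[y|x],\qquad s(x)^2=\operatorname{Var}(y|x).$$
The effect of any **missing features** is part of the conditional law of $y$.

### B. Misspecified model

Each sample receives $d$ **fake features** $z_i\sim\mathcal N(0,I_d)$, independent of everything else. The model is a network of any finite width,
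$$f(x,z)=c_0+\sum_jc_j(u_j\cdot x+w_j\cdot z+b_j)_+ .$$
Its norm is the following infimum over representations of $f$:
$$R(f)=\inf\tfrac12\sum_j\big(c_j^2+\|u_j\|^2+\|w_j\|^2\big)=\inf\sum_j|c_j|\,\|(u_j,w_j)\|.$$

For regression, let $\ell(y,v)=|y-v|$. For classification with $y\in\{\pm1\}$, let $\ell(y,v)=(1-yv)_+$. The training error is $\hat J(f)=\frac1n\sum_i\ell(y_i,f(x_i,z_i))^2$.

We minimize $\frac n2\hat J(f)+\lambda R(f)$. Up to a positive factor, this objective equals
$$L(f)=\frac{\hat J(f)}{2\mu_-}+\mu_+\bar R(f),\qquad \bar R(f)=\sqrt{d/n}\,R(f),\qquad \mu=\frac{\lambda}{\sqrt{nd}},\tag{1}$$
where $\mu_-=\min(\mu,1)$ and $\mu_+=\max(\mu,1)$.

For $\lambda=0$, the first term stands for the constraint $\hat J(f)=0$. This gives minimum-norm interpolation in regression and margin maximization in classification. Given a sequence $\delta_n\to0$, a *near-minimizer* is any $f$ with $L(f)\le\inf L+\delta_n$.

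**Remark 1** (Interpolation). The vectors $z_i$ are distinct almost surely. Hence any labels can be fitted, even when some of the $x_i$ coincide.

### C. Generalization error

A test sample $(x,y,z)$ has fresh fake features. The prediction is $\hat y=f(x,z)$ in regression. In classification, $\hat y$ is $f(x,z)$ clipped to $[-1,1]$, which preserves its sign. We measure the error by $\mathbb P_{x,z}(|\hat y-f^*(x)|\ge e)$ for $e>0$.

Limits are taken as $n,d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one over the training data. Norms of functions are $L^2$ norms.

## III. Consistency and Generalization Error Bound

Fix an integer $k\ge1$. Let $a_j(c,r)$ be the $j$th coefficient of $t\mapsto(c+rt)_+$ in the orthonormal Hermite basis. A *type* is a triple $\tau=(u,r,b)$ with $r\ge0$ and $\|u\|^2+r^2\le1$. For a finite measure $\nu$ on $\mathbb R^p$, define
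$$\kappa_{\tau,\nu}(q)=\sum_{j>k}q^j\int a_j(u\cdot x+b,r)^2\,d\nu(x),$$
$$\mathcal P(\kappa)=\inf_\phi\frac12\int_0^1\Big(\kappa''\phi+\frac1\phi\Big),\qquad \mathcal E(\nu)=\sup_\tau\mathcal P(\kappa_{\tau,\nu}).\tag{2}$$
The infimum is over positive, nonincreasing, concave functions $\phi$ on $[0,1]$.

**Theorem 1.** *Let $d^{k+\gamma}\le n\le d^{k+1-\gamma}$ for some fixed $\gamma>0$, and let $0\le\lambda=o(n)$. For every data distribution as above and every $e>0$, w.h.p. all near-minimizers satisfy*
$$\mathbb P_{x,z}\big(|\hat y-f^*(x)|\ge e\big)\le e.\tag{3}$$
*If $\mu$ converges in $[0,\infty]$, and $\bar\mu_\pm$ are the limits of $\mu_\pm$, then in probability*
$$\inf L\to D:=\sup\Big\{\mathbb E[\rho s]-\tfrac{\bar\mu_-}2\|\rho\|^2:\ 0\le\rho\in L^2(P),\ \mathcal E(\rho^2P)\le\bar\mu_+\Big\}.\tag{4}$$

Proof: See Appendix D.

For $M>0$, let $\bar\ell_M(x,v)=\big(\mathbb E[\min(\ell(y,v),M)^2\,|\,x]\big)^{1/2}$.

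**Theorem 2.** *Let $d^k=o(n)$ and $n\le d^{O(1)}$. Fix $M,C_0,\varepsilon>0$ and a simple function $\rho\ge0$ with bounded support. W.h.p., every network with $\bar R(f)\le C_0$ and $|f(0)|\le n$ satisfies*
$$\mathbb E\big[\rho(x)\,\bar\ell_M(x,f(x,z))\big]\le\|\rho\|\sqrt{\hat J(f)}+\mathcal E(\rho^2P)\,\bar R(f)+\varepsilon.\tag{5}$$

Proof: See Appendix B.

These results have the following consequences.

1. In classification, the excess misclassification probability is at most $\mathbb E|\hat y-f^*|$. Maximum-margin networks are therefore Bayes consistent for every distribution. Their clipped output also estimates $2\mathbb P(y=1|x)-1$ consistently.
2. In regression with bounded labels, clip the prediction to the range of the labels. Its mean squared test error then converges to the optimal value $\mathbb Es^2$, even at $\lambda=0$.
3. At $\lambda=0$, the smallest norm that fits the data is $(D+o(1))\sqrt{n/d}$. The lower bound in this statement comes from (5), so $\mathcal E$ cannot be replaced there by a smaller multiple of itself.

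**Remark 2.** For linear predictors with Gaussian features, bounds of the form (5) are known as optimistic rates [13], [14]. Their proofs need Gaussian predictions, which ReLU networks do not provide. We show that a fine net of the norm ball splits into $e^{o(n)}$ families, each of which is approximately conditionally Gaussian. Conditional Gaussian models for untrained random features appear in [17].

## IV. Trade-offs Between Weight Decay and Fake Features

Theorem 1 gives consistency for all $\lambda=o(n)$. The training error, however, has a transition at
$$\lambda_*=\mu_*\sqrt{nd},\qquad \mu_*=\mathcal E(s^2P).$$
Indeed, suppose $\mu\to\bar\mu\in(0,\infty)$. By (4), the minimum of $\hat J+2\mu\bar R$ converges to
$$\|s\|^2-\inf\{\|s-\rho\|^2:\rho\ge0,\ \mathcal E(\rho^2P)\le\bar\mu\}.$$

If $\bar\mu<\mu_*$, this limit is below $\|s\|^2$. The network then fits part of the noise, at no asymptotic cost in (3).

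If $\bar\m u>\mu_*$, the limit is $\|s\|^2$ and is unchanged by a small decrease of $\bar\mu$. Comparing the two objectives gives $\bar R\to0$, and hence $\hat J\to\|s\|^2$. Thus the weight decay needed to stop overfitting grows like $\sqrt{nd}$, although consistency needs none.

## V. Conclusions

Unit-variance fake features make minimum-norm and maximum-margin ReLU networks universally consistent. The results concern approximate global minimizers, with the number of underlying features fixed. We do not treat training dynamics, convergence rates, the unclipped squared error, or consistency when $n$ is close to an integer power of $d$.

## Appendix

Constants $C,c$ may depend on previously fixed parameters, but never on $n$ or $d$.

The *width* of a subset of a Hilbert space is $\mathbb E\sup_hG(h)$, where $G$ is an isonormal Gaussian process. By Sudakov's inequality, a set of width $W$ has a $t$-net of cardinality at most $\exp(CW^2/t^2)$.

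For a centered function $h$ of a standard Gaussian vector, put
$$\Gamma(h,S)(z)=\nabla S(z)\cdot\int_0^1\mathbb E_{z'}\nabla h\big(tz+\sqrt{1-t^2}\,z'\big)\,dt .$$
Then $\mathbb E[hS]=\mathbb E\,\Gamma(h,S)$ [18].

### A. The functional $\mathcal E$

For $\kappa(q)=\sum_{j\ge2}\kappa_jq^j$ with $\kappa_j\ge0$, define a field on the unit sphere of $\mathbb R^d$ by $H_\kappa(w)=\sum_j\sqrt{\kappa_j}\langle g_j,w^{\otimes j}\rangle$. Here the $g_j$ are independent standard Gaussian tensors. For polynomial $\kappa$, the zero-temperature Crisanti–Sommers formula [19], [20] states that
$$d^{-1/2}\,\mathbb E\max_wH_\kappa(w)\to\mathcal P(\kappa).\tag{6}$$

**Lemma 1.** *Let $|\nu|$ denote the mass of $\nu$.*

*(a) The limit (6) holds uniformly over all $\kappa_{\tau,\nu}$ with $|\nu|\le1$.*

*(b) $\mathcal E$ is monotone and homogeneous of degree $1/2$. Also $c\sqrt{|\nu|}\le\mathcal E(\nu)\le\sqrt{|\nu|}$, and*
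$$\mathcal E(\nu+\nu')\le\mathcal E(\nu)+\min\big(\sqrt{|\nu'|},\ C|\nu'|/\sqrt{|\nu|}\big).\tag{7}$$

*(c) Moving the mass of $\nu$ by distances at most $\delta$ changes $\mathcal E(\nu)$ by $o_\delta(1)\sqrt{|\nu|}$, uniformly in $\nu$, as $\delta\to0$.*

*Proof.* Let $\Delta(\kappa,\tilde\kappa)^2=\sum_jj(\sqrt{\kappa_j}-\sqrt{\tilde\kappa_j})^2$. The Sudakov–Fernique inequality gives
$$\mathbb E\max(H_\kappa-H_{\tilde\kappa})\le\sqrt d\,\Delta(\kappa,\tilde\kappa).\tag{8}$$
The derivatives $r1\{c+rt>0\}$ form a relatively compact subset of Gaussian $L^2$. So $\sum_jja_j^2\le1$ and $\sum_{j>K}ja_j^2\le\epsilon_K^2\to0$, uniformly in $(c,r)$. The family in (a) is therefore totally bounded for $\Delta$.

Concavity gives $\phi(q)\ge\phi(0)(1-q)$, and hence
$$\int\kappa''\phi\ge\phi(0)\kappa(1),\qquad \int1/\phi\ge1/\phi(0).$$
Thus $\mathcal P(\kappa)\ge\sqrt{\kappa(1)}$, while a constant $\phi$ gives $\mathcal P(\kappa)\le\sqrt{\kappa'(1)}$. The first inequality also bounds $\phi(0)$ for a nearly optimal $\phi$. Using that $\phi$ for $\kappa+\tilde\kappa$ gives
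$$\mathcal P(\kappa+\tilde\kappa)\le\mathcal P(\kappa)+\tilde\kappa'(1)\mathcal P(\kappa)/\kappa(1).\tag{9}$$
Truncation in degree, with (8) and (9), now proves (a). These bounds and the type $(0,1,0)$ also prove (b), except for the second term in (7).

For that term, normalize $|\nu|=1$. We may assume $\sqrt{|\nu'|}\le c/2$. By (8), types with $\mathcal P(\kappa_{\tau,\nu})\le c/2$ stay below $\mathcal E(\nu)$ when $\nu'$ is added. For the other types, $\mathcal P^2\le K\kappa(1)+\epsilon_K^2$ bounds $\kappa(1)$ from below, and (9) applies.

For (c), the sequence $(a_j(c,r))_j$ is 1-Lipschitz in $c$ for the $\ell_2$ norm. Hence $\Delta\le(\sqrt K\delta+2\epsilon_K)\sqrt{|\nu|}$ for every $K$. ∎

### B. Proof of Theorem 2

Take a ball containing the support of $\rho$. Discard the samples with $x_i$ outside it, and condition $P$ on it. By homogeneity, the bound for this problem implies (5). So we may assume that $x$ is bounded.

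Replace $\ell$ by $\min(\ell,M)$, also in $\hat J$, and write $\bar\ell=\bar\ell_M$ and $\mathcal E=\mathcal E(\rho^2P)$. By a finite grid of values of $C_0$, it suffices to prove (5) with $C_0$ in place of $\bar R(f)$, for networks with $\bar R(f)<C_0$.

Put $B=C_0\sqrt{n/d}$. Each such network has the form
$$f=\mathbb Ef+B\int\varphi_\theta\,d\pi(\theta),\qquad|\mathbb Ef|\le2n.\tag{10}$$
Here $\pi$ is a probability measure, and $\varphi_\theta$ is a signed, centered neuron with $\|(u,w)\|\le1$. We may restrict to $|b|\le3\sqrt d$. This changes $f$ by an exponentially small amount in $L^2$ and, w.h.p., on the sample.

The increments of $\varphi_\theta$ are sub-Gaussian in the parameter distance, so Dudley's inequality gives three bounds.

- The set of neurons has width at most $C\sqrt d$.
- For an orthogonal projection $Q$, the functions $Q\varphi_\theta$ of norm at most $\delta$ have width at most $C\sqrt{\delta d}$.
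- The differences $h$ of neurons at parameter distance at most $\delta$ have width at most $C\sqrt{\delta d}$. The same bound holds for the Rademacher average $\mathbb E\sup_hn^{-1/2}|\sum_i\pm h(x_i,z_i)|$.

Fix a small $\eta>0$.

**Step 1: A finite class.** We claim there is a deterministic set $\mathcal T$ of functions (10), with $|\mathcal T|\le e^{K_0n}$ for a constant $K_0$, that has the following property with probability at least $1-\eta$. Every $f$ in (10) is within $\eta$ of some member of $\mathcal T$, both in $L^2$ and in empirical $L^1$.

Sample $\lceil CB^2/\eta^2\rceil$ neurons from $\pi$. W.h.p. all neurons have bounded empirical $L^2$ norm, so some realization approximates $f$ within $\eta/2$ in both norms.

Round its parameters to a $\delta$-net. The rounded tuple has $e^{Cn}$ possible values. The rounding error lies in a fixed convex set $\mathcal D$ of width at most $C\sqrt{\delta n}$.

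Classify the sampled networks by the rounded tuple, by a nearest point to the error in an $\eta/16$-net of $\mathcal D$, and by the mean up to $\eta/16$. Let $\mathcal T$ contain one network from each class.

By symmetrization and contraction, the empirical and population $L^1$ norms on $\mathcal D-\mathcal D$ differ uniformly by at most $C\sqrt\delta$ in expectation. Taking $\delta$ small proves the claim.

**Step 2: Conditionally Gaussian families.**

**Lemma 2.** *Fix $\eta_1>0$ and finitely many bounded test functions $\Psi(x,v_1,\dots,v_m)$, uniformly Lipschitz in $v$. For large $d$, the set $\mathcal T$ splits into at most $e^{\eta_1n}$ families. Each family comes with:*

- *a subspace $V\subset\mathbb R^d$, and a projection $z_\perp$ of $z$ orthogonal to $V$;*
- *a partition of the values of $(x,z_V)$ into cells $c$, each of probability $p_c\ge1/C$, on which $\rho$ has a constant value $\rho_c$;*
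- *a function $f_0(x,z)$ and, for each member $f$, polynomials $h_{f,c}(z_\perp)$ of bounded norm and degree.*

*Let $h_f=h_{f,c}$ and $\tilde f=f_0+G(h_{f,c})$ on cell $c$, with $G$ independent of $(x,y,z)$. Then:*

*(i) $|\mathbb E\Psi(x,f^1,\dots,f^m)-\mathbb E\Psi(x,\tilde f^1,\dots,\tilde f^m)|\le\eta_1$ for each test function and all members $f^1,\dots,f^m$;*

*(ii) the set $\{\rho h_f\}$ has width at most $(C_0\mathcal E+\eta_1)\sqrt n$.*

The proof removes products of lower-degree polynomials until the remainder is nearly Gaussian, as in the regularity lemma of De and Servedio [21]. The additional point is that the removed factors can be described with $o(n)$ bits.

*Proof.* Choose $\eta_2\ll\eta_1$, then $\Lambda$ large and $\delta\ll\eta_1^2\eta_2^2$. Put $K=\lceil\delta^{-2}\rceil$. We use constants $1=\epsilon_0>\dots>\epsilon_I$, where $I=\lceil\delta^{-4}\rceil$. Each $\epsilon_{i+1}$ is chosen below as a function of $\epsilon_i$.

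*Special directions.* For $f\in\mathcal T$, the matrix $\int ww^{\mathrm T}d\pi$ has trace at most one. So for some $i<I$, its eigenvalues in $(\epsilon_{i+1},\epsilon_i]$ sum to at most $\delta^4$. Let $V'$ be their eigenspace, and let $V$ be the eigenspace of the eigenvalues above $\epsilon_i$. The subscript $\perp$ denotes projection onto $(V\oplus V')^\perp$.

Round an orthonormal basis of $V\oplus V'$ to a fine net of such bases. This leaves $e^{O(d)}=e^{o(n)}$ possibilities, and
$$\int\|w_{V'}\|^2d\pi\le2\delta^4,\qquad\Big\|\int w_\perp w_\perp^{\mathrm T}d\pi\Big\|_{\rm op}\le2\epsilon_{i+1}.\tag{11}$$

Partition the values of $x$ into sets of diameter at most $\delta$ on which $\rho$ is constant. Partition the values of $z_V$ so that its mean squared distance to its cell mean is at most $\delta^2$. The cells are the products of positive probability. Their number and probabilities are controlled by $\epsilon_i$, independently of $\epsilon_{i+1}$.

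Let $Q$ be conditional expectation given the cell and $z_\perp$, followed by projection onto Hermite degrees at most $K$ in $z_\perp$. Since neurons are 1-Lipschitz,
$$\|(1-Q)\varphi_\theta\|\le3\delta+\|w_{V'}\|.$$
By (11), $\pi(\|w_{V'}\|>\delta)\le2\delta^2$. Hence the functions $(1-Q)f$ have width at most $C\sqrt{\delta n}$.

Apply Sudakov's inequality to this set and to the centered functions (10), and round the cell means. This splits the functions with given $(i,V,V')$ into groups. Each group has a reference member $f^\circ$ with
$$\|f-f^\circ\|\le\Lambda,\qquad\|(1-Q)(f-f^\circ)\|\le\eta_2,\qquad|\mathbb E[f-f^\circ|c]|\le\eta_2.\tag{12}$$
The logarithm of the number of groups is at most $Cn(\Lambda^{-2}+\delta\eta_2^{-2})+o(n)\le\eta_1n/2$.

*Test functions.* Fix a group and a cell. Let $T_1,\dots,T_K$ be the Hermite tensors of $Q(f-f^\circ)$ on the cell. Their norms are at most $\Lambda/\sqrt{p_c}$.

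Apply a cutoff and a Fejér sum to $v\mapsto\Psi(x,f^\circ(x,z)\mathbf 1+v)$. This gives a trigonometric polynomial $\sum_\omega A_\omega(x,z)e^{\mathrm i\omega\cdot v}$ that is bounded by $\sup|\Psi|$ and is $\eta_2$-accurate on a large cube. Its finitely many frequencies are fixed, and its coefficients are bounded.

Let $S_\omega$ be the projection of $\mathbb E[A_\omega|c,z_\perp]$ onto Hermite degrees at most a large constant $K'$. Real and imaginary parts are treated separately. Then fix a small $\eta'>0$. None of these constants depends on $\epsilon_{i+1}$.

*Regularization.* We find symmetric tensors $P_j$ such that the residuals $H_j=T_j-P_j$ satisfy:

(a) every flattening of $H_j$ into a matrix, with at least one index on each side, has operator norm at most $\eta'$;

(b) contracting all indices of $H_j$ with any $P_{j'}$, or with a Hermite tensor of any $S_\omega$, of order at least $j$, gives a tensor of norm at most $\eta'$.

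The key estimate concerns contractions of $T_j$. On the cell, a neuron has $j$th tensor $a\,\hat w^{\otimes j}$, where $\hat w=w_\perp/\|w_\perp\|$ and $|a|\le\|w_\perp\|$. For a unit tensor $U$ of order $1\le r<j$, (11) gives
$$\int|a\langle U,\hat w^{\otimes r}\rangle|\,d\pi\le\Big(\int\|U(w_\perp,\cdot)\|^2d\pi\Big)^{1/2}\le\sqrt{2\epsilon_{i+1}}.$$
The same holds for $f^\circ$. Thus the contraction $T_j\cdot U$ lies in the fixed set
$$3B\sqrt{\epsilon_{i+1}}\;\mathrm{conv}\{\pm w^{\otimes(j-r)}:\|w\|=1\},\tag{13}$$
whose width is at most $C\sqrt{\epsilon_{i+1}n}$.

Start with $P_j=0$ and proceed as follows.

- If (a) fails, take a singular value $\sigma>\eta'$ with unit singular vectors $U,U'$. Put $E=\sigma U\otimes\sigma U'$, so that $\langle H_j,E\rangle\ge\eta'^3$. Note that $\sigma U=T_j\cdot U'-P_j\cdot U'$, and similarly for $\sigma U'$.
- If (b) fails for a tensor $S$, then $\langle H_j,E\rangle\ge\eta'$ for $E=S\cdot U$ with some unit tensor $U$.

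The image of a unit ball under an operator of bounded Hilbert–Schmidt norm has bounded width. This applies to $P_j$ and to $S$. Together with (13) and Sudakov's inequality, it lets us round $E$ to a list determined by the group and the earlier choices. The list has at most $\exp(C\epsilon_{i+1}n+C)$ elements, and after rounding
$$\|E\|\le C_1,\qquad\langle H_j,E\rangle\ge\eta'^3/2.$$

Add $\eta'^3\,\mathrm{Sym}(E)/(2C_1^2)$ to $P_j$. This decreases $\|H_j\|^2$ by at least $\eta'^6/(4C_1^2)$, and keeps $\|P_j\|\le2\|T_j\|$. The procedure therefore stops after boundedly many steps.

Run it on every cell, and define a family by its group and all its choices. The constants in this count do not depend on $\epsilon_{i+1}$. We can therefore choose $\epsilon_{i+1}$ so that there are at most $e^{\eta_1n}$ families in total.

Let $\mathsf p$ and $h_{f,c}$ be the polynomials with tensors $P_j$ and $H_j$ on each cell. Put $f_0=f^\circ+\mathsf p$. By (12), $\|f-f_0-h_f\|\le2\eta_2$.

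*Proof of (i).* For a frequency $\omega$, put $h=\sum_l\omega_lh_{f^l,c}$ and $\omega_0=\sum_l\omega_l$. By the product formula [18], $\Gamma$ of two polynomials is a linear combination of Hermite polynomials. Their tensors are the contractions, in at least one index, of the tensors of the two arguments. The coefficients depend only on the degrees.

Property (a) bounds every contraction that leaves an index of some $H_j$ free. Property (b) bounds the remaining contractions with $\mathsf p$ and $S_\omega$. Hence
$$\|\Gamma(h,S_\omega)\|+\|\Gamma(h,\mathsf p)\|+\big\|\Gamma(h,h)-\|h\|^2\big\|\le C\eta'.$$
Let $\Phi(t)=\mathbb E[S_\omega e^{\mathrm i(\omega_0\mathsf p+th)}]$. Integration by parts gives $\Phi'(t)=-t\|h\|^2\Phi(t)+O(\eta')$. Thus
$$\Phi(1)=\Phi(0)e^{-\|h\|^2/2}+O(\eta').$$
Up to the error term, this is the value obtained by replacing $h$ with $G(h)$.

The exponentials have bounded gradients in $L^2$, so replacing $S_\omega$ by $A_\omega$ costs $O(K'^{-1/2})$. Now sum over $\omega$, and use Chebyshev's inequality outside the cube. Choosing the cube, $K'$ and $\eta'$ in this order proves (i).

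*Proof of (ii).* Up to a fixed function and a set of bounded width, $h_f$ equals $Q(f-f^\circ)$. Let $\Pi$ project onto Hermite degrees at most $k$ in $z$.

The functions $\rho\Pi Q(f-f^\circ)$ have bounded norm and lie in a space of dimension $O(d^k)$. Their width is thus $o(\sqrt n)$. The functions $\rho(1-\Pi)(1-Q)f$ have width at most $C\sqrt{\delta n}$.

It remains to bound $B\,\mathbb E\sup_\theta G(\rho(1-\Pi)\varphi_\theta)$. For a fixed sign and type $\tau$, this process is $H_\kappa$ with $\kappa=\kappa_{\tau,\rho^2P}$. Use Lemma 1(a) and Gaussian concentration on a net of polynomially many types, with Dudley's bound for the rounding error. The expected supremum is at most $(\mathcal E+o(1))\sqrt d$, which proves (ii). ∎

**Step 3: Replacing the samples.** Define
$$\Xi(f)=\big(\mathbb E[\rho\bar\ell(x,f)]-C_0\mathcal E-3\eta\big)_+^2/\|\rho\|^2.$$
For one family, let $F=\min_f(\hat J(f)-\Xi(f))$. Let $\tilde F$ be the same minimum with $\tilde f$ used in $\hat J$, taking an independent $G$ for each sample. We compare them by the polynomial approximation method of [22].

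Replace $nF$ by a soft minimum at inverse temperature $\beta=K_0/\eta$, at a cost of at most $\eta n$. Exchange the samples one at a time. Each exchange compares $\beta^{-1}\mathbb E\log\langle e^{-\beta\ell(y,f)^2}\rangle$ with its version for $\tilde f$. Here $\langle\cdot\rangle$ is an average over the family that is independent of the exchanged sample.

Approximate the logarithm by a polynomial on $[e^{-\beta M^2},1]$. Only finitely many test functions $\mathbb E[\prod_le^{-\beta\ell(y,v_l)^2}|x]$ then occur. Apply Lemma 2 to these and to $\rho\bar\ell$. For small $\eta_1$, we get $|\mathbb EF-\mathbb E\tilde F|\le3\eta$.

**Step 4: The Gaussian model.** We show that $\tilde F\ge0$ w.h.p., uniformly over families. Condition on $(x_i,y_i,z_i)_{i\le n}$. On cell $c$, the Gaussian terms form a vector $G_ch_{f,c}$, with independent standard Gaussian matrices $G_c$.

If $\tilde F<0$, there is a pair $(f,v)$ with $v_c=G_ch_{f,c}$ for all $c$, and
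$$\Xi(f)>0,\qquad\sum_i\ell(y_i,f_0(x_i,z_i)+v_i)^2\le n\Xi(f).\tag{14}$$
Put $r_c=\rho_c\sqrt{p_c}$. Take the minimum over (14) and the maximum over $\|\alpha_c\|=r_c$ of each of the processes
$$\sum_c\big[\alpha_c\cdot(v_c-G_ch_{f,c})+r_c\|h_{f,c}\|\zeta_c\big],\qquad\sum_c\big[\alpha_c\cdot(v_c-\|h_{f,c}\|g'_c)-r_c\langle g_c,h_{f,c}\rangle\big].$$
Here $\zeta_c,g_c,g'_c$ are independent standard Gaussians. The covariance of the first process exceeds that of the second by
$$\sum_c(r_c^2-\alpha_c\cdot\alpha_c')\big(\|h_c\|\|h_c'\|-\langle h_c,h_c'\rangle\big)\ge0,$$
with equality when $f=f'$.

Apply Gordon's inequality [23], exhausting (14) by compact sets, and restrict to the event that all $\zeta_c\le0$. It follows that $\mathbb P(\tilde F<0)$ is at most a constant times the probability that
$$\inf_{(14)}\Big\{\sum_cr_c\big\|v_c-\|h_{f,c}\|g_c'\big\|-\sum_cr_c\langle g_c,h_{f,c}\rangle\Big\}\le0.\tag{15}$$

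The second sum in (15) has the law of $G(\rho h_f)$. By Lemma 2(ii) and concentration, w.h.p. it is at most $(C_0\mathcal E+\eta)\sqrt n$ for all $f$.

For the first sum, use the Lipschitz property of $\ell$, (14), and the law of large numbers, uniformly in the bounded scalars $\|h_{f,c}\|$. After division by $\sqrt n$, the sum is at least
$$\sum_cp_c\rho_c\sqrt{\mathbb E[\ell(y,\tilde f)^2|c]}-\|\rho\|\sqrt{\Xi(f)}-o(1).$$
By Jensen's inequality and Lemma 2(i), this is at least $C_0\mathcal E+2\eta-o(1)$. So (15) has probability $o(1)$.

Since $\tilde F$ is bounded, we conclude that $\mathbb EF\ge-4\eta$. McDiarmid's inequality gives $\mathbb P(F<-5\eta)\le e^{-2\eta^2n/M^4}$. For $\eta_1<\eta^2/M^4$, a union bound covers all families. Thus w.h.p. $\hat J\ge\Xi-5\eta$ on $\mathcal T$. Step 1 extends this to all networks, with an error that vanishes as $\eta\to0$. ∎

### C. The cost of fitting the labels

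For $\alpha\in\mathbb R^n$ with $\sum_i\alpha_i=0$, the dual norm of $R$ is
$$N(\alpha)=\sup_{\|(u,w)\|\le1,\ b}\Big|\sum_i\alpha_i(u\cdot x_i+w\cdot z_i+b)_+\Big|.$$
We bound it from below under the scaling of Theorem 1. The first step couples the field $H_\kappa$ with many i.i.d. uniform directions that nearly maximize it.

**Lemma 3.** *Let $m=o(d^k)$. Uniformly over $\kappa=\kappa_{\tau,\nu}$ with $|\nu|\le1$, there is a coupling of $H_\kappa$ with i.i.d. uniform unit vectors $w_1,\dots,w_m$ such that $\mathbb EH_\kappa(w_j)\ge(\mathcal P(\kappa)-o(1))\sqrt d$ for all $j$.*

*Proof.* By total boundedness and (8), it suffices to treat a fixed polynomial $\kappa$ with a loss of $O(\varepsilon\sqrt d)$.

Subtract from $H_\kappa$ its spherical average, a Gaussian variable of variance $O(1/d)$. Write the result as $H(w)=\langle g,\chi_w\rangle$, with $g$ a standard Gaussian vector. Then $\langle\chi_w,\chi_{w'}\rangle=\bar\kappa(w\cdot w')$, where $\bar\kappa$ is $\kappa$ minus its mean for independent uniform vectors.

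We first construct probability measures $\pi_g$ on the sphere, with $\mathbb E\pi_g$ uniform, such that $h(g)=\int\chi_w\,d\pi_g$ satisfies
$$\mathbb E\langle g,h(g)\rangle\ge(\mathcal P-O(\varepsilon))\sqrt d,\qquad\mathbb E\|h(g)\|^2\le C_\varepsilon d^{-k}.\tag{16}$$

*Case $k=1$.* Huang and Sellke [24] prove that, for a mixture without a linear term and for large $d$,
$$\mathbb P\big(\max H_\kappa\le(\mathcal P-\varepsilon)\sqrt d\big)\le e^{-cd^2}.$$
Gaussian concentration then shows that w.h.p. $g$ is at distance more than $c'd$ from $\{\max H\le(\mathcal P-2\varepsilon)\sqrt d\}$. By the minimax theorem, some $h\in\mathrm{conv}\{\chi_w\}$ satisfies
$$\langle g,h\rangle-c'd\|h\|\ge(\mathcal P-2\varepsilon)\sqrt d.$$
In particular, $\|h\|\le C(\max H+\sqrt d)/d$. Let $\pi_g$ represent $h$, and let it be uniform on the exceptional event. Averaging this construction over rotations gives (16).

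*Case $k\ge2$.* We iterate Latała's interpolation [25] together with Chatterjee's log-convexity argument [26]. Let $\omega_g\propto e^{\beta H}$ be the Gibbs measure, with $\beta=C_\varepsilon\sqrt d$. Restricting the partition function to a small cap around the maximizer shows that the mean energy is at least $(\mathcal P-\varepsilon)\sqrt d$.

Let $g,g'$ have correlation $t$. Draw $w\sim\omega_g$ and $w'\sim\omega_{g'}$, and put $q=w\cdot w'$. Gaussian interpolation gives
$$\frac{d}{dt}\mathbb E_tF(q)=\beta^2\,\mathbb E_t\big[F(q)\big(\kappa(q)-\kappa(q_1)-\kappa(q_2)+\kappa(q_3)\big)\big].\tag{17}$$
Here $q_1,q_2,q_3$ arise by resampling $w$, $w'$ or both, so each has the law of $q$.

Put $m_j(t)=\mathbb E_t|q|^j$. For $l\in\{2,3\}$ we have $|\kappa(q)|\le C|q|^l$, so Hölder's inequality gives $m_j'\le Cd\,m_{j+l}$. Iterating,
$$m_j(t)\le\sum_{i<I}\frac{(Cdt)^i}{i!}m_{j+il}(0)+\frac{(Cd)^I}{I!}\sup_{t'\le t}m_{j+Il}(t').\tag{18}$$

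Call $t$ *good* if $\sup_{t'\le t}m_j(t')\le C_jd^{-j/2}$ for every $j$. At $t=0$ the two vectors are independent and uniform. Hence (18), with $l=2$ and $I\to\infty$, shows that some constant $t>0$ is good.

For even $j$, the Hermite expansion of $\int w^{\otimes j}d\omega_g$ shows that $m_j$ is a power series in $t$ with nonnegative coefficients. Also $m_j(1)\le1$. Thus $m_j(t^{3/4})\le m_j(t)^{3/4}$.

If $t$ is good, it follows that $m_j\le C_jd^{-3j/8}$ on $[0,t^{3/4}]$, for all $j$. Now use (18) with $l=3$ and $I=j$. Every term is $O(d^{-j/2})$, so $t^{3/4}$ is good. Consequently every fixed $t<1$ is good.

Apply (17) with $F=\bar\kappa$. Since $\mathbb E_0\bar\kappa=0$ and $\mathbb E_t\bar\kappa^2\le Cd^{-k-1}$, we obtain $\mathbb E_t\bar\kappa\le Cd^{-k}$.

Take $\pi_g=\mathbb E[\omega_{g'}|g]$ at correlation $1-\varepsilon$. Its mean energy is $1-\varepsilon$ times the Gibbs energy, and $\mathbb E\|h\|^2=\mathbb E_{(1-\varepsilon)^2}\bar\kappa$. This proves (16).

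*The coupling.* Partition the sphere into $e^{Cd}$ cells, small enough that the largest oscillation of $H$ on a cell has mean at most $\varepsilon\sqrt d$. Suppose $w_1,\dots,w_j$ have been constructed, and their mutual information with $g$ is at most $Cjd$.

Talagrand's inequality [27] bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. Applied conditionally, it gives a standard Gaussian $\tilde g$, independent of $w_1,\dots,w_j$, with $\mathbb E\|g-\tilde g\|^2\le2Cjd$.

Draw $w\sim\pi_{\tilde g}$, and then draw $w_{j+1}$ uniformly from the cell of $w$. The vector $w_{j+1}$ is uniform and independent of its predecessors. It increases the mutual information by at most $Cd$. By (16) and Cauchy–Schwarz,
$$\mathbb EH(w_{j+1})\ge(\mathcal P-O(\varepsilon))\sqrt d-C\sqrt{md^{1-k}},$$
and the last term is $o(\sqrt d)$. ∎

Put $\gamma'=\gamma/12$. Let $\alpha^\flat$ be $\alpha$ with its $\lceil nd^{-\gamma'}\rceil$ largest entries, in absolute value, set to zero. Let $\nu_\alpha=\sum_i(\alpha_i^\flat)^2\delta_{x_i}$.

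**Lemma 4.** *For each $\varepsilon>0$, w.h.p. every $\alpha$ with zero sum satisfies*
$$N(\alpha)/\sqrt d\ge\mathcal E(\nu_\alpha)-\varepsilon\|\alpha^\flat\|-d^{-\gamma'/3}\|\alpha\|.$$

*Proof.* Condition on the $x_i$. Let $m=\lceil nd^{\gamma'-1}\rceil=o(d^k)$. For a tuple $\mathbf w$ of $m$ unit vectors, let $\Delta_{\mathbf w}$ denote its empirical average minus the uniform average. Call the tuple *regular* if, for all half-spaces $A$,
$$\|\Delta_{\mathbf w}[1_A(w)w]\|\le L_1:=C\sqrt{\log d/m},\qquad\|\Delta_{\mathbf w}[1_A(w)ww^{\mathrm T}]\|_{\rm op}\le L_1d^{-\gamma/3}.$$

An i.i.d. uniform tuple is regular w.h.p. To see this, note that $\sqrt d\,v\cdot w$ is sub-Gaussian for each unit vector $v$. Rounding $A$ and $v$ brackets the functions $1_A(v\cdot w)_+^l$, $l=1,2$, to any inverse polynomial accuracy, with $e^{Cd\log d}$ brackets. The sub-Gaussian and Bernstein inequalities then bound the deviations by $L_1$ for $l=1$, and by $C(\sqrt{\log d/(dm)}+\log d/m)$ for $l=2$.

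Let $\mathcal G$ be a $1/d$-net of the regular tuples, consisting of regular tuples. Then $\log|\mathcal G|\le Cmd\log d$.

Fix a unit vector $\alpha$, and a type $(u,r,b)$ that nearly attains $\mathcal E(\nu_\alpha)$. Let $\psi_i$ be the function $t\mapsto(u\cdot x_i+b+rt)_+$, smoothly mollified at a small fixed scale. Mollification averages over $b$. It changes the mixture $\kappa$ by an arbitrarily small multiple of $\|\alpha^\flat\|$, in the distance used in (8). Put
$$h_{i,\mathbf w}(z)=\Delta_{\mathbf w}[\psi_i(w\cdot z)],\qquad Y(\alpha)=\max_{\mathbf w\in\mathcal G}\sum_i\alpha_ih_{i,\mathbf w}(z_i).$$
Both $\psi_i'$ and $\psi_i''$ are signed mixtures of indicators of half-lines, with bounded total mass. So the centered functions $h_{i,\mathbf w}$ have gradients bounded by $CL_1$ and Hessians bounded by $CL_1d^{-\gamma/3}$.

Jensen's inequality gives $\mathbb EY(\alpha)\ge\mathbb EY(\alpha^\flat)$. Compare the latter with the expected maximum of the Gaussian process with the same covariance. Soft-maximum interpolation [28] bounds the difference by
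$$C\Big(\log|\mathcal G|\;\mathbb E\max_{\mathbf w,\mathbf w'}|\Gamma_{\mathbf w\mathbf w'}-\mathbb E\Gamma_{\mathbf w\mathbf w'}|\Big)^{1/2},\qquad\Gamma_{\mathbf w\mathbf w'}=\sum_i(\alpha_i^\flat)^2\,\Gamma(h_{i,\mathbf w},h_{i,\mathbf w'})(z_i).$$
Each $\Gamma_{\mathbf w\mathbf w'}$ has Lipschitz constant at most $CL_1^2d^{-\gamma/3}\|\alpha^\flat\|_4^2$, and $\|\alpha^\flat\|_4^4\le d^{\gamma'}/n$. Gaussian concentration therefore bounds the difference by $d^{1/2-\gamma/8}\log^Cd$.

The comparison process is the average over $\mathbf w$ of a spherical Gaussian field, minus its spherical mean. Dropping the degrees at most $k$ can only lower its expected maximum. Lemma 3 now gives
$$\mathbb EY(\pm\alpha)\ge\sqrt d\,\big(\mathcal E(\nu_\alpha)-\varepsilon\|\alpha^\flat\|-d^{-\gamma'}\big).$$

The variable $Y(\alpha)$ is $CL_1$-Lipschitz in $(z_i)$. Round the coordinates of the pair $(\alpha,\alpha^\flat)$ to a grid of mesh $n^{-3}$, and take a union bound over the $e^{Cn\log n}$ possibilities. W.h.p., all deviations of $Y$ are at most $CL_1\sqrt{n\log n}\le Cd^{(1-\gamma')/2}\log d$.

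Finally, the uniform averages cancel in $\frac12(Y(\alpha)+Y(-\alpha))$. This quantity is thus the pairing of $\alpha$ with a network of norm at most one, whose values are bounded by $\|z_i\|$. Undoing the rounding costs $o(1/n)$. ∎

To control the last term in Lemma 4 we need a cruder bound. Its second case adapts the harmonic network of [29].

**Lemma 5.** *W.h.p., $N(\alpha)\ge\sqrt d\,\|\alpha\|/\log^Cd$ for every $\alpha$ with zero sum.*

*Proof.* Let $\Sigma=(z_i\cdot z_j/d)_{ij}$, $r=\lfloor d/(C\log d)\rfloor$ and $\delta=1/100$. W.h.p., the entries of $\Sigma-I$ are $O(\sqrt{\log d/d})$, and its principal submatrices of size $2r$ have norm at most $\delta$. Let $\|\alpha\|=1$, and let $S$ index its $r$ largest entries in absolute value.

*Case $\|\alpha_S\|\ge1/2$.* Put $v=\sum_{i\in S}\alpha_iz_i/(\sqrt d\|\alpha_S\|)$. Let $f$ be $v\cdot z$, soft-thresholded at level $\delta\sqrt{d/r}$. Then $R(f)\le3$.

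On $S$, the values of $f$ are within $2\delta\sqrt d$ of $\sqrt d\,\alpha_S/\|\alpha_S\|$ in Euclidean norm. Outside $S$, the $r$ largest values of $|v\cdot z_i|$ have norm at most $\delta\sqrt d$, and all others lie below the threshold. Hence $3N(\alpha)\ge(1/2-3\delta)\sqrt d$.

*Case $\|\alpha_S\|<1/2$.* Put $\alpha'=\alpha-\alpha_S$. Let $\psi$ be the normalized Hermite polynomial of degree $q=2k+4$, and let $w\sim\mathcal N(0,I_d/d)$. Define
$$K_{ij}=\mathbb E_w\,\psi(w\cdot z_i)\psi(w\cdot z_j).$$
By the Hermite generating function, $K_{ij}$ is a homogeneous polynomial of degree $q$ in $(\Sigma_{ii}-1,\Sigma_{jj}-1,\Sigma_{ij})$. So $K$ and the entrywise product $K\circ\Sigma$ are both $I+o(1)$ in operator norm.

For $v=d^{-1/2}\sum_j\alpha_j'\psi(w\cdot z_j)z_j$, it follows that
$$\mathbb E_w\sum_i\alpha_i\psi(w\cdot z_i)(v\cdot z_i)\ge\tfrac12\sqrt d,\qquad\mathbb E_w\|v\|^2\le C,\qquad\mathbb E_w(v\cdot z_i)^2\le C\log d.$$
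The last bound uses $\|\alpha'\|_\infty^2\le1/r$.

Let $\Lambda$ be the largest of $1,\|w\|,\|v\|$ and all $|w\cdot z_i|,|v\cdot z_i|$. Hypercontractivity gives $\mathbb E_w\Lambda^{q+1}\le\log^Cd$.

By polarization, $\psi(w\cdot z)(v\cdot z)$ is a fixed linear combination of powers of $(w+lv)\cdot z$, for $0\le l\le q+1$. Taylor's formula represents each power, on the range of the data, as a mixture of neurons with total norm at most $C\Lambda^{q+1}$. Thus $\frac12\sqrt d\le N(\alpha)\log^Cd$. ∎

### D. Proof of Theorem 1

Passing to subsequences, we may assume that $\mu$ converges in $[0,\infty]$. Lemma 1(b) shows that $D<\infty$.

**Upper bound on the objective.** For $y=\pm1$ we have $(1-yv)_+\le|y-v|$, so it suffices to treat regression. Finite-dimensional convex duality gives
$$\inf L=\sup\Big\{\frac{\alpha\cdot y}{\sqrt n}-\frac{\mu_-}2\|\alpha\|^2:\ \sum_i\alpha_i=0,\ N(\alpha)\le\mu_+\sqrt d\Big\}.$$
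Take a feasible $\alpha$ with nonnegative objective. W.h.p., $\|\alpha\|\le\log^Cd$ and $\|\alpha^\flat\|\le C$. If $\mu_+=1$, this follows from Lemmas 5, 4 and 1(b). If $\mu_-=1$, it follows from $\|\alpha\|\le2\|y\|/\sqrt n$.

Fix $\varepsilon>0$. Finite sums of bounded ramp neurons are dense in $L^4(P)$ [30]. Choose such a network $f_1(x)$ within $\varepsilon$ of $f^*$, and put $\zeta=y-f_1(x)$.

The contribution of $f_1$ to $\alpha\cdot y/\sqrt n$ is at most $R(f_1)\mu_+\sqrt{d/n}=o(1)$, since $\lambda=o(n)$. By Hölder's inequality and $\mathbb E\zeta^4<\infty$, we also have $(\alpha-\alpha^\flat)\cdot\zeta/\sqrt n=o(1)$.

Choose finitely many disjoint cells $c\subset\mathbb R^p$, of small diameter and positive probability, with two properties. Outside their union, $\zeta$ has $L^2$ norm at most $\varepsilon$. On their union, $\sqrt{\mathbb E[\zeta^2|c]}$ is within $2\varepsilon$ of $s$ in $L^2$.

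Put $\rho=\|\alpha_c^\flat\|/\sqrt{P(c)}$ on cell $c$, and $\rho=0$ elsewhere. Then $\|\rho\|\le\|\alpha^\flat\|$. Cauchy–Schwarz on each cell and the law of large numbers give
$$\alpha^\flat\cdot\zeta/\sqrt n\le\mathbb E[\rho s]+C\varepsilon.$$
Lemmas 1(c) and 4 give $\mathcal E(\rho^2P)\le\mu_++C\varepsilon$. So a multiple $(1-O(\varepsilon))\rho$ is feasible in (4). Since $\varepsilon$ is arbitrary, w.h.p.
$$\inf L\le D+o(1).\tag{19}$$

**Applicability of Theorem 2.** By (19), all near-minimizers have bounded $\bar R$ and $\hat J$. On any one sample, both the loss and $|f-f(0)|$ are then $O(\sqrt n)$ in probability. In regression, this gives $|f(0)|\le n$ w.h.p. In classification, use one sample with each label.

The only exception is a classification problem with almost surely constant $y$ and $yf(0)>n$. There $D=0$, and (3) holds directly.

**Consistency.** Fix $e\in(0,1)$. For both losses,
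$$\mathbb E[\ell(y,v)^2|x]\ge s(x)^2+(\hat v-f^*(x))^2,$$
where $\hat v$ is the prediction associated with the output $v$. Put $g(x)=\sqrt{s(x)^2+e^2}-s(x)>0$.

The functions $\bar\ell_M(x,\cdot)$ are continuous on $[-\infty,\infty]$ and increase with $M$. So their minima over closed sets converge to those of their limit. It follows that, for all $v$,
$$\bar\ell_M(x,v)\ge s(x)+g(x)\,1\{|\hat v-f^*(x)|\ge e\}-r_M(x),\tag{20}$$
where $0\le r_M\le s+e$ and $r_M\to0$ pointwise.

If $s=0$ almost surely, then $D=0$, so $\bar R\to0$ and $\hat J\to0$. In this case, (3) follows from (20) and Theorem 2, with $\rho$ the indicator of a large ball.

Otherwise $D>0$. For small $t>0$, choose a simple function $\rho$ with bounded support that is feasible in (4) and within $t^2$ of optimal. Its norm is bounded below, independently of $t$. Let $\mathcal X$ be a ball containing its support, with $P(\mathcal X)\ge1-t$. Put
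$$\rho_t=\sqrt{\rho^2+t^2}\;1_{\mathcal X}.$$
By (7), passing from $\rho$ to $\rho_t$ increases $\mathcal E(\rho^2P)$ by at most $Ct^2$. The same holds for $\|\rho\|$.

Choose $M$ with $\mathbb E[\rho_tr_M]\le t^2$. Since $\rho_t\ge\max(\rho,t1_{\mathcal X})$, Theorem 2 and (20) show that w.h.p. every near-minimizer satisfies
$$\begin{aligned}\mathbb E[\rho s]+t\,\mathbb E\big[1_{\mathcal X}\,g\,1\{|\hat y-f^*|\ge e\}\big]&\le\|\rho\|\sqrt{\hat J(f)}+\mathcal E(\rho^2P)\bar R(f)+Ct^2\\&\le L(f)+\tfrac{\bar\mu_-}2\|\rho\|^2+Ct^2+o(1).\end{aligned}$$

Dropping the second term on the left gives $\inf L\ge D-Ct^2-o(1)$. With (19), this proves (4).

Keeping that term and using (19) gives
$$\mathbb E\big[1_{\mathcal X}\,g\,1\{|\hat y-f^*|\ge e\}\big]\le Ct+o(1).$$
The function $g$ is positive and does not depend on $t$. Letting $t\to0$ proves (3). ∎
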